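\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{\Large How the Order of the Characteristics Matters\\ when Linear Secret Sharing Schemes are Composed}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of a linear secret sharing scheme can depend on the characteristic of its field. A dealer may use several characteristics, by sharing the secret with one perfect linear scheme, sharing each share with another one, and so on. We show that the order of the characteristics matters, and that every further change of characteristic can give an exponential saving. For each fixed sequence of primes $p_1,\ldots,p_k$ with $p_i\neq p_{i+1}$, we give explicit access structures on $n$ participants for which composing in this order achieves information ratio arbitrarily close to $1$. For large $n$, every composition in which no branch passes through $p_1,\ldots,p_k$ in this order has information ratio at least $2^{n^{c/k}}$, whatever its fields, its depth and the length of the secret. Here $c>0$ depends only on the largest $p_i$. For primes from a fixed finite set, the dependence on $k$ is optimal up to the value of $c$.
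\end{abstract}

\section{Introduction}

In a \emph{secret sharing scheme}, a dealer hands out \emph{shares} of a secret so that the qualified sets of participants, which form the \emph{access structure}, can recover it, while the other sets learn nothing. The \emph{information ratio} compares the longest share with the secret. Most known schemes are \emph{linear} over a finite field, and the best ratio may then depend on the characteristic. Jafari and Khazaei \cite{JK} proved such bounds for ports of the Fano and non-Fano matroids. Pe\~na-Macias \cite{PM} developed their argument into a method for obtaining \emph{characteristic-dependent linear rank inequalities}. For each $t>1$, this gives an access structure that is ideal when the characteristic divides $t$ and has linear information ratio at least $\frac{t+2}{t+1}$ otherwise. For secrets consisting of one field element, Beimel and Weinreb \cite{BW} found superpolynomial gaps between characteristics, and Pitassi and Robere \cite{PR} found exponential ones; see also \cite{GKRS}.

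A dealer need not stay in one field. A share produced in characteristic $2$ can be encoded as a vector in characteristic $3$ and shared again. These \emph{composed} or \emph{quasi-linear} schemes were introduced by Beimel and Ishai \cite{BI}, who showed that they are superpolynomially stronger than linear schemes. One change of characteristic is enough for such an advantage: take the conjunction of two structures that need different fields. Sheshadri \cite{Sh} recently proved exponential lower bounds for monotone circuits that combine span programs over different fields, and also linear programs. A bound of that kind holds for all arrangements of the permitted gates, so it does not compare one arrangement with another. As far as we know, it was open whether $2$ followed by $3$ differs from $3$ followed by $2$, and whether a bounded number of changes of characteristic always suffices. Depth bounds for monotone Boolean circuits \cite{KPPY,NW,KRW} do not answer these questions, because AND and OR are linear over every field and can be nested without changing it.

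\textbf{Contributions.} We answer both questions. Call a sequence of primes $\bu=p_1\cdots p_k$ with $p_i\ne p_{i+1}$ a \emph{word}. Let $\lambda_\bu(\Gamma)$ be the optimal information ratio of $\Gamma$ among compositions of perfect linear schemes that use the characteristics in this order. Secrets may be arbitrarily long. Our results are the following.
\begin{itemize}
\item If $\bu$ is a subsequence of $\bv$, then trivially $\lambda_\bv\le\lambda_\bu$. There is no other efficient simulation. For fixed $\bu$ and arbitrarily large $n$, there is an explicit $\Gamma$ on $n$ participants with
\[
\lambda_\bu(\Gamma)=1,\qquad \lambda_\bv(\Gamma)\ge 2^{n^{c/k}}\quad\text{whenever $\bu$ is not a subsequence of $\bv$},
\]
where $c>0$ depends only on the largest prime of $\bu$ (Corollary \ref{cor:order}). The underlying bound also holds for circuits, in which a gate may be reused (Theorem \ref{thm:main}).
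\item Some access structures with optimal information ratio $1$ need $\Omega(\log n/\log\log n)$ changes of characteristic in any composed scheme of polynomial ratio (Example \ref{ex:long}).
\item Over a fixed finite set of primes, the sets of words along which a sequence of \emph{partial} access structures can be realized with polynomial ratio are exactly the sets closed under taking supersequences (Theorem \ref{thm:class}).
\item Over a fixed finite set of primes, the exponent $c/k$ is optimal up to the constant (Proposition \ref{prop:upper}).
\end{itemize}

The access structures are compositions of matroid ports defined by linear equations. The step that handles a single gate combines the rank method \cite{Raz90,Gal,BBPT}, the passage from signed local distributions to matrices \cite{PR}, and the approximation method in the form of \cite{Raz85,GGKS,LMMPZ}. Signed local distributions are also used for span program gates in \cite{Sh}, and we claim no novelty for words of length one. The new ingredient is an increasing chain of invariants, the $i$-th of which survives every gate whose characteristic is not $p_i$. Its construction borrows the idea of pointer chasing from communication complexity \cite{NW}. The proofs are self-contained, except that Theorem \ref{thm:class} uses Higman's lemma.

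\textbf{Organization of the work.} Section 2 contains two rank inequalities. Section 3 defines composed schemes and our access structures. Section 4 develops the method and ends with the main theorem. Section 5 gives the consequences for information ratios.

\section{Rank Inequalities}

All fields are finite and all vector spaces have finite dimension. As in \cite{PM}, we write $\HH(V)$ for the dimension of $V$ and $O$ for the zero space. Logarithms have base $2$. The \emph{density} of a subset of a finite set is its relative size.

The first inequality is Razborov's rank method \cite{Raz90}, which was applied to linear secret sharing in \cite{Gal,BBPT}. For a matrix with integer entries, its coefficients depend on the characteristic.

\begin{lem}\label{lem:rank}
Let $C,V_1,\ldots,V_f$ be subspaces of a vector space $V$ over $\F$. Let $X$, $Y$ be finite sets, and let $X_j\subseteq X$ and $Y_j\subseteq Y$, for $j\in[f]$, be such that
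\begin{description}
\item[(i)] $C\le\sum_{j:\,x\in X_j}V_j$ for each $x\in X$.
\item[(ii)] $C\cap\sum_{j:\,y\notin Y_j}V_j=O$ for each $y\in Y$.
\end{description}
Then every matrix $R\in\F^{X\times Y}$ satisfies
\[
\rank(R)\,\HH(C)\le\sum_j\rank\left(R|_{X_j\times Y_j}\right)\HH(V_j).
\]
\end{lem}

\begin{proof}
By (i), there are linear maps $a_{j,x}:C\to V_j$, zero for $x\notin X_j$, with $\sum_ja_{j,x}(c)=c$. By (ii), there is a linear map $b_y:V\to C$ that is the identity on $C$ and vanishes on $V_j$ whenever $y\notin Y_j$. Thus $\sum_jb_ya_{j,x}$ is the identity of $C$. The map
\[
C^X\to C^Y,\qquad(c_x)_x\mapsto\Big(\sum_xR(x,y)c_x\Big)_y
\]
has rank $\rank(R)\HH(C)$. It is the sum over $j$ of the compositions $C^X\to V_j^{X_j}\to V_j^{Y_j}\to C^Y$, whose arrows are given by the $a_{j,x}$, by $R|_{X_j\times Y_j}$ and by the $b_y$. The middle arrow has rank $\rank(R|_{X_j\times Y_j})\HH(V_j)$.
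\end{proof}

We now describe the matrices that we use. Let $Z$ be a finite set. A function $\varphi:\{0,1\}^Z\to\F$ is a unique linear combination of the monomials $z_S=\prod_{i\in S}z_i$. By M\"obius inversion, the coefficient of $z_S$ is
\begin{equation}\label{eq:coef}
\hat\varphi(S)=(-1)^{|S|}\sum_{z:\ z=0\text{ outside }S}(-1)^{|z|}\varphi(z),
\end{equation}
where $|z|$ is the number of ones in $z$. For $I\subseteq Z$, $\alpha\in[m]^I$ and $y\in\{0,1\}^{Z\times[m]}$, put
\[
y(\alpha):=(y_{i,\alpha_i})_{i\in I}\in\{0,1\}^I.
\]
A nonempty set $X\subseteq[m]^Z$ is \emph{spread} if, for all $J\subseteq Z$ and $\beta\in[m]^J$, at most a fraction $(2/m)^{|J|}$ of its elements extend $\beta$.

The next proof uses standard monomials, as in \cite{ARS}, and a second moment estimate.

\begin{lem}\label{lem:large}
Let $N$, $T$ be positive integers with $|Z|\le N$ and $m\ge16NT$. Let $X\subseteq[m]^Z$ be spread, let $Y\subseteq\{0,1\}^{Z\times[m]}$ have density greater than $2^{-T}$, and let $\varphi:\{0,1\}^Z\to\F$ satisfy $\hat\varphi(Z)\neq0$. Then the matrix $\big(\varphi(y(x))\big)_{x\in X,\,y\in Y}$ has rank at least $|X|/2$.
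\end{lem}

\begin{proof}
Number the elements of $\Omega=Z\times[m]$, and order the subsets $S\subseteq\Omega$ by the value of $\sum_{b\in S}2^b$. Let $\mathcal D$ consist of the sets $S$ such that the monomial $y_S$, as a function on $Y$, is not in the span of the earlier monomials. These monomials form a basis of $\F^Y$, so $|\mathcal D|=|Y|$. If $S'<S$ and $b\notin S$, then $S'\cup\{b\}<S\cup\{b\}$. Multiplying a relation by $y_b$, we see that $S\notin\mathcal D$ implies $S\cup\{b\}\notin\mathcal D$. Hence $\mathcal D$ is closed under taking subsets.

Put $S(x)=\{(i,x_i):i\in Z\}$. Row $x$ is a nonzero multiple of $y_{S(x)}$ plus a combination of earlier monomials. So the rows with $S(x)\in\mathcal D$ are linearly independent. It remains to show that $X^-=\{x\in X:S(x)\notin\mathcal D\}$ has at most $|X|/2$ elements.

Suppose that it has more. Then at most a fraction $(4/m)^{|J|}$ of $X^-$ extends any given $\beta\in[m]^J$. Choose each element of $\Omega$ independently with probability $\eta=1/(2T)$. Let $W$ count the $x\in X^-$ for which all of $S(x)$ is chosen. With $x,x'$ independent and uniform in $X^-$,
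\[
\frac{\mathbb E\,W^2}{(\mathbb E\,W)^2}=\mathbb E\,\eta^{-|S(x)\cap S(x')|}\le\sum_{J\subseteq Z}\eta^{-|J|}\Pr\left[x|_J=x'|_J\right]\le\Big(1+\frac{8T}m\Big)^N\le e^{1/2}<2.
\]
By Cauchy--Schwarz, $W>0$ with probability greater than $1/2$. Therefore the union of $T$ independent such random sets lies in $\mathcal D$ with probability less than $2^{-T}$. This union contains each element independently with probability at most $1/2$. Since $\mathcal D$ is closed under subsets, a uniform subset of $\Omega$ also lies in $\mathcal D$ with probability less than $2^{-T}$. This contradicts $|\mathcal D|=|Y|$.
\end{proof}

\section{Secret Sharing}

An \emph{access structure} on a finite set $P$ is a family of nonempty subsets of $P$ that is closed under taking supersets. Its members are called \emph{qualified}.

\begin{defn}
A \emph{linear scheme} is a tuple $(C;V_1,\ldots,V_f)$ of subspaces of a vector space, with $C\ne O$. A set $J\subseteq[f]$ is \emph{qualified} if $C\le\sum_{j\in J}V_j$, and \emph{forbidden} if $C\cap\sum_{j\in J}V_j=O$. The scheme is \emph{perfect} if every set is qualified or forbidden. Its \emph{cost} is $\sum_j\HH(V_j)/\HH(C)$.
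\end{defn}

The secret is a linear form on $C$. The dealer extends it uniformly at random to the whole space, and the $j$-th share is the restriction to $V_j$. We put no bound on $\HH(C)$, so the schemes often called multi-linear are included.

\begin{defn}
A \emph{circuit} on $P$ is a finite directed acyclic graph with an output node, in which each node $g$ computes an access structure $\Gamma_g$, as follows.
\begin{description}
\item[(i)] A \emph{leaf} is labeled by a participant $a$ and computes $\{A:a\in A\}$.
\item[(ii)] A \emph{gate} has inputs $g_1,\ldots,g_f$ and a linear scheme with $f$ shares, over a field of its own. For every $A\subseteq P$, the set $\{j:A\in\Gamma_{g_j}\}$ must be qualified or forbidden. We have $A\in\Gamma_g$ exactly when it is qualified.
\end{description}
A \emph{formula} is a circuit that is a tree and whose schemes are all perfect.
\end{defn}

\begin{defn}
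A \emph{composed scheme} is a formula together with injective encodings: if a gate $g'$ is the $j$-th input of $g$, the possible $j$-th shares of $g$ are encoded as secrets of $g'$. The dealer shares the secret at the output gate and proceeds down the tree with independent randomness. Each participant receives the shares that arrive at the leaves with that participant's label.

The \emph{length} of a share or secret is the logarithm of the size of its alphabet. The \emph{information ratio} is the largest total length received by a participant, divided by the length of the secret. The \emph{total ratio} has the sum over the participants in place of the maximum.
\end{defn}

A composed scheme is a perfect secret sharing scheme for the structure computed by its formula \cite{BL,BI}. Indeed, by induction, a set of participants learns exactly the secrets of those input schemes in which it is qualified.

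\begin{defn}
A \emph{word} is a nonempty finite sequence of primes in which consecutive terms are distinct. We write $\bu\preceq\bv$ if $\bu$ is a subsequence of $\bv$, not necessarily a consecutive one. Read the characteristics of the gates along a path of a circuit, starting at the output. The circuit \emph{avoids} $\bu$ if none of these sequences has $\bu$ as a subsequence. It \emph{follows} $\bv$ if each of them, after merging equal consecutive terms, is a subsequence of $\bv$. We denote by $\lambda_\bv(\Gamma)$ the infimum of the information ratios of the composed schemes for $\Gamma$ that follow $\bv$.
\end{defn}

If a circuit follows $\bv$ and $\bu\not\preceq\bv$, then it avoids $\bu$. For a one-letter word $p$ the encodings may be taken $\F_p$-linear, so $\lambda_p$ is the parameter $\lambda_{\mathrm{char}(\F)=p}$ of \cite{PM}.

The \emph{weight} of a leaf of a formula is the product of the ratios $\HH(V_j)/\HH(C)$ along the path leading to it. The weight of the formula is the sum of the weights of its leaves. Since the encodings are injective, the length of the share at a leaf, divided by the length of the secret, is at least the weight of that leaf. Conversely, every formula gives composed schemes that approach all these bounds simultaneously. To see this, use a direct sum of many copies of the output gate and, at every other gate, the least positive number of copies that can hold the incoming share.

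\begin{lem}\label{lem:prune}
Suppose that a nonempty access structure has a composed scheme of total ratio at most $s$. Then it is computed by a formula with at most $s$ leaves and at most $s$ gates, each of cost at most $s$. The characteristics along each path of this formula form a subsequence of those along a path of the scheme.
\end{lem}

\begin{proof}
The formula of the scheme has weight at most $s$. Going down from the output, delete at each gate the inputs that compute the empty structure, and then the inputs that lie in no minimal qualified set of the remaining scheme. This does not change the structure computed. If $j$ lies in a minimal qualified set $J$, then $J-j$ is forbidden, and so $\HH(V_j)\ge\HH(C)$. All the ratios are therefore at least $1$. It follows that the number of leaves and the cost of each gate are at most $s$. Finally, bypass the gates with only one input. There remain fewer gates than leaves.
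\end{proof}

\begin{example}\label{ex:main}
Let $\Lambda_p^M$ be the following access structure. Its participants are the linear equations $c_1\xi_1+\cdots+c_M\xi_M=b$ over $\F_p$ with one, two or three nonzero coefficients $c_i$. A set of equations is qualified if it has no solution. This is a matroid port. It has a perfect linear scheme in $\F_p^{M+1}$, in which $C$ is spanned by $(0,\ldots,0,1)$ and the space of an equation is spanned by $(c_1,\ldots,c_M,b)$.

The \emph{composition} $\Gamma\circ\Gamma'$ of structures on $P$ and $P'$ is the structure on $P\times P'$ in which $A$ is qualified if
\[
\big\{a\in P:\{a'\in P':(a,a')\in A\}\in\Gamma'\big\}\in\Gamma.
\]
For a word $\bu=p_1\cdots p_k$, define
\[
\Gamma_\bu^M:=\Lambda_{p_1}^M\circ\cdots\circ\Lambda_{p_k}^M.
\]
If $M\ge\max_ip_i^4$, its number $n$ of participants satisfies $M^k\le n\le M^{4k}$. The defining formula follows $\bu$, and each participant labels exactly one leaf, which has weight $1$. Hence
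\[
\lambda_\bu\left(\Gamma_\bu^M\right)=1.
\]
\end{example}

\section{Producing lower bounds}

Fix a positive integer $w$ and a finite set $Z$ of Boolean variables. A \emph{local assignment} is an element of $\{0,1\}^I$, where $I\subseteq Z$ and $|I|\le w$. For a function $\mu$ on $\{0,1\}^Z$, let $\mu[\beta,\beta']$ be the sum of $\mu(z)$ over all $z$ that extend both $\beta$ and $\beta'$. The following notion is a variant of cohomological consistency \cite{OC}.

\begin{defn}
Let $q$ be a prime. A nonempty family $\cS$ of local assignments is \emph{$q$-stable} if each $\gamma\in\cS$ has a \emph{witness}, that is, a function $\mu:\{0,1\}^Z\to\F_q$ such that
\begin{description}
\item[(i)] $\mu(z)=0$ unless $z$ extends $\gamma$.
\item[(ii)] $\sum_z\mu(z)\neq0$.
\item[(iii)] $\mu[\beta,\beta']=0$ for all local assignments $\beta$, $\beta'$ with $\beta\notin\cS$.
\end{description}
\end{defn}

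Given families on disjoint sets of variables, their \emph{product} consists of the local assignments on the union whose restriction to each set lies in the corresponding family.

\begin{lem}\label{lem:closure}
For every prime $q$, the following hold.
\begin{description}
\item[(i)] Unions and products of $q$-stable families are $q$-stable.
\item[(ii)] The local restrictions of a fixed $\zeta\in\{0,1\}^Z$ form a $q$-stable family. So do all local assignments.
\item[(iii)] A $q$-stable family has a member with domain $I$ for every $I$ with $|I|\le w$.
\end{description}
\end{lem}

\begin{proof}
A witness for a family is also a witness for any larger family, which handles unions. For products, multiply the witnesses; then $\mu[\beta,\beta']$ is the product of the corresponding sums. For (ii), use the indicator function of $\zeta$, and then take the union over $\zeta$. For (iii), take any witness $\mu$. The sum of $\mu[\beta,\emptyset]$ over $\beta\in\{0,1\}^I$ is nonzero, so some $\beta$ belongs to the family.
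\end{proof}

The next proposition turns stable families into lower bounds. It allows the family to grow as we go down the circuit, and this is what will detect the order of the characteristics.

\begin{prop}\label{prop:transfer}
Let $N=|Z|$ and $T=w\lceil\log(16Nm)\rceil$, and suppose that $m\ge16NT$. Put $X=[m]^Z$ and $Y=\{0,1\}^{Z\times[m]}$. Let $A_x$, for $x\in X$, and $B_y$, for $y\in Y$, be sets of participants. Consider a circuit whose output structure contains every $A_x$ and no $B_y$. Suppose that each node $g$ has a family $\cS_g$ of local assignments such that
\begin{description}
\item[(i)] $\cS_g$ is $q$-stable for some prime $q$, which is the characteristic of $g$ if $g$ is a gate.
\item[(ii)] $\cS_g\subseteq\cS_{g'}$ whenever $g'$ is an input of $g$.
\item[(iii)] If $g$ is a leaf labeled by $a$, there is a set $I$ with $|I|\le w$ such that $y(x|_I)\notin\cS_g$ whenever $a\in A_x$ and $a\notin B_y$.
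\end{description}
Then the circuit has more than $2^w$ gates, or a gate of cost greater than $2^w$.
\end{prop}

\begin{proof}
Suppose not. Put $X_g=\{x:A_x\in\Gamma_g\}$ and $Y_g=\{y:B_y\notin\Gamma_g\}$. We maintain sets $X^*\subseteq X$ and $Y^*\subseteq Y$, initially equal to $X$ and $Y$. Call a node $g$ \emph{controlled} if, for each $x\in X_g\cap X^*$, there is a set $I$ with $|I|\le w$ such that
\[
y(x|_I)\notin\cS_g\quad\text{for all }y\in Y_g\cap Y^*.
\]
The leaves are controlled by (iii), and a controlled node stays controlled when $X^*$ and $Y^*$ shrink. We treat the gates from the leaves upwards.

\emph{Step 1: treating a gate.} Let $g$ be a gate over $\F$ whose inputs $g_1,\ldots,g_f$ are controlled. For $|I|\le w$, $\alpha\in[m]^I$ and $\gamma\in\{0,1\}^I$, put
\[
Y(\alpha,\gamma)=\{y\in Y_g\cap Y^*:y(\alpha)=\gamma\}.
\]
Call this set \emph{light} if its density in $Y$ is at most $2^{-T}$. Call $\alpha$ \emph{good} if $Y(\alpha,\gamma)$ is light for every $\gamma\in\cS_g$ with domain $I$. Let $X^\circ$ consist of the $x\in X_g\cap X^*$ that have no good restriction. Removing $X^\circ$ from $X^*$ and all light sets from $Y^*$ makes $g$ controlled. We claim that $X^\circ$ has density less than $2^{-w}$ in $X$. In Steps 2 and 3 we assume the contrary, with $X^*$ and $Y^*$ as they were before the removal.

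\emph{Step 2: a matrix of large rank.} For any $I\subseteq Z$ and $\alpha\in[m]^I$, let $\delta(\alpha)$ be the fraction of the extensions of $\alpha$ that lie in $X^\circ$. Choose $I$ and $\alpha$ to maximize $2^{-|I|}\delta(\alpha)$. Comparison with $I=\emptyset$ gives $|I|\le w$ and $\delta(\alpha)\ge2^{-w}$. Put $Z'=Z\setminus I$ and $N'=|Z'|$, and let $X'$ be the set of extensions of $\alpha$ in $X^\circ$. For $J\subseteq Z'$ and $\beta\in[m]^J$, maximality gives $\delta(\alpha\cup\beta)\le2^{|J|}\delta(\alpha)$. So $X'$, viewed as a subset of $[m]^{Z'}$, is spread.

Since $X'\ne\emptyset$, the assignment $\alpha$ is not good. Choose $\gamma\in\cS_g$ such that $Y'=Y(\alpha,\gamma)$ is not light, and let $\mu$ be a witness for $\gamma$. Its values lie in the prime field of $\F$. For $z\in\{0,1\}^{Z'}$, $x\in X'$ and $y\in Y'$, define
\[
\varphi(z)=(-1)^{|z|}\mu(\gamma\cup z),\qquad R(x,y)=\varphi\big(y(x|_{Z'})\big).
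\]
By (\ref{eq:coef}), $\hat\varphi(Z')=\pm\sum\mu\neq0$. The projection of $Y'$ to $\{0,1\}^{Z'\times[m]}$ has density greater than $2^{-T}$. Hence Lemma \ref{lem:large} gives
\begin{equation}\label{eq:big}
\rank(R)\ge\tfrac12|X'|\ge2^{-w-1}m^{N'}.
\end{equation}

\emph{Step 3: the submatrices of the inputs.} Put $X_j=X'\cap X_{g_j}$ and $Y_j=Y'\cap Y_{g_j}$, and fix $x\in X_j$. The node $g_j$ is controlled and $\cS_g\subseteq\cS_{g_j}$. So there is a set $J$ with $|J|\le w$ such that $y(x|_J)\notin\cS_g$ for all $y\in Y_j$. Define $\psi(z)=\varphi(z)$ if $(\gamma\cup z)|_J\notin\cS_g$, and $\psi(z)=0$ otherwise. Since $y(x)=\gamma\cup y(x|_{Z'})$ for $y\in Y'$, we have
\[
R(x,y)=\psi\big(y(x|_{Z'})\big)\quad\text{for all }y\in Y_j.
\]
Let $S\subseteq Z'$ with $|Z'\setminus S|\le w$, and let $\beta'$ be the zero assignment on $Z'\setminus S$. By (\ref{eq:coef}) and property (iii) of the witness,
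\[
\hat\psi(S)=\pm\sum_{\beta\in\{0,1\}^J,\ \beta\notin\cS_g}\mu[\beta,\beta']=0.
\]
Thus row $x$ of $R|_{X_j\times Y_j}$ is a combination of the monomials $\prod_{i\in S}y_{i,x_i}$ with $|Z'\setminus S|>w$. We count these monomials for all $x$ together and use $N/m\le1/16$:
\begin{equation}\label{eq:small}
\rank\left(R|_{X_j\times Y_j}\right)\le\sum_{i>w}\binom{N'}im^{N'-i}\le\frac{16^{-w}}{15}\,m^{N'}.
\end{equation}
Since $X'\subseteq X_g$ and $Y'\subseteq Y_g$, the scheme of $g$ satisfies the hypotheses of Lemma \ref{lem:rank} on $X'$ and $Y'$. By (\ref{eq:big}) and (\ref{eq:small}), its cost exceeds $8^w$. This contradiction proves the claim.

\emph{Step 4: the output.} There are at most $2^w$ gates, so $X^*\ne\emptyset$ when all have been treated. Each gate has at most $(1+2Nm)^w\le(3Nm)^w$ pairs $(\alpha,\gamma)$. So $Y\setminus Y^*$ has density at most
\[
2^w(3Nm)^w2^{-T}\le(3/8)^w<2^{-w}.
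\]
The output $g$ is controlled, and $X_g=X$, $Y_g=Y$. Take $x\in X^*$ and its set $I$. By Lemma \ref{lem:closure}, some $\beta\in\cS_g$ has domain $I$. The set $\{y:y(x|_I)=\beta\}$ has density at least $2^{-w}$, so it meets $Y^*$. This contradicts the choice of $I$.
\end{proof}

We now construct the families. The building block is the Tseitin system modulo $p$, which is known to be hard for algebraic proofs in other characteristics \cite{BGIP}.

Consider the $4w\times4w$ grid graph, with vertex set $D$ and edge set $E$. Orient its edges and fix a vertex $o$. Let $p\le2^\ell$ be a prime. A \emph{block} is a set of Boolean variables indexed by $E\times\{0,\ldots,\ell-1\}$. An assignment $z$ of a block defines $\theta\in\F_p^E$ by $\theta(e)=\sum_s2^sz_{e,s}$. Let $\partial\theta(v)$ be the sum of $\theta$ over the edges leaving $v$, minus its sum over the edges entering $v$. Write $\mathbf 1_v$ for the indicator function of a vertex $v$. We say that $z$ \emph{violates} $v$ if the equation
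\begin{equation}\label{eq:vertex}
\partial\theta(v)=\mathbf 1_o(v)
\end{equation}
fails. This is a linear equation over $\F_p$ in the set $Z(v)$ of variables of the edges at $v$, and $|Z(v)|\le4\ell$. The sum of all these equations is $0=1$.

\begin{lem}\label{lem:block}
There is a family $\mathcal K_p$ of local assignments of a block such that
\begin{description}
\item[(i)] $\mathcal K_p$ contains the empty assignment.
\item[(ii)] For each $\gamma\in\mathcal K_p$, there are more than $w$ vertices $v$ such that some extension of $\gamma$ to the block violates $v$ and no other vertex.
\item[(iii)] $\mathcal K_p$ is $q$-stable for every prime $q\neq p$.
\end{description}
\end{lem}

\begin{proof}
For a vertex $v$, choose $\theta$ uniformly in the nonempty affine space $\{\theta:\partial\theta=\mathbf 1_o-\mathbf 1_v\}$, and write each $\theta(e)\in\{0,\ldots,p-1\}$ in binary. This gives a probability distribution $\pi_v$ on assignments of the block. Each assignment in its support violates exactly $v$.

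Let $F$ be a set of at most $3w$ edges. Let $D(F)$ be the set of vertices in the rows of the grid that contain no edge of $F$. Then $|D(F)|>w$, and $D(F')\subseteq D(F)$ if $F\subseteq F'$. Some column contains no edge of $F$, so any $v,v'\in D(F)$ are joined by a path that avoids $F$. Adding a unit flow along this path is a bijection between the affine spaces for $v$ and $v'$, and it keeps the values on $F$. Hence the marginal of $\pi_v$ on the variables of $F$ is the same for all $v\in D(F)$.

For a local assignment $\gamma$, let $F_\gamma$ be the set of edges on which it assigns some variable. Put $\gamma$ in $\mathcal K_p$ if it has positive probability under $\pi_v$ for $v\in D(F_\gamma)$. Then (i) and (ii) hold.

For (iii), define a linear functional $\mathcal E$ on the functions from assignments of the block to $\mathbb Z[1/p]$, by giving its values on monomials. If the variables of $z_S$ occupy a set $F$ of at most $3w$ edges, let $\mathcal E(z_S)$ be the expectation of $z_S$ under $\pi_v$, for $v\in D(F)$. This number lies in $\mathbb Z[1/p]$. Otherwise let $\mathcal E(z_S)=0$. By linearity, if a function depends only on the variables of a set $F$ of at most $3w$ edges, then $\mathcal E$ gives its expectation under $\pi_v$, for any $v\in D(F)$. Let $\nu(z)$ be the value of $\mathcal E$ on the indicator function of $z$.

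Given $\gamma\in\mathcal K_p$, extend it to an assignment $\bar\gamma$ of all the variables of $F_\gamma$ that still has positive probability. This probability is a power of $1/p$, since it is the relative size of a fibre of an affine map. Let $\mu(z)$ be $\nu(z)$ reduced modulo $q$ if $z$ extends $\bar\gamma$, and $0$ otherwise. Then $\sum\mu$ is a power of $1/p$, which is nonzero in $\F_q$. Now let $\beta$, $\beta'$ be local assignments with $\beta\notin\mathcal K_p$, and take $v\in D(F_\gamma\cup F_\beta\cup F_{\beta'})$. The sum $\mu[\beta,\beta']$ is the reduction of the probability under $\pi_v$ of extending $\bar\gamma$, $\beta$ and $\beta'$. This probability is zero, because $v\in D(F_\beta)$. So $\mu$ is a witness.
\end{proof}

Let $\bu=p_1\cdots p_k$ be a word whose primes are at most $2^\ell$. Let $Z$ be the union of disjoint blocks, one for each pair $(i,v)\in[k]\times D$. The block $(i,v)$ has \emph{level} $i$ and is read modulo $p_i$. Given an assignment of $Z$, we define the \emph{reached} blocks as follows.
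\begin{itemize}
\item At level $1$, only the block $(1,o)$ is reached.
\item The block $(i+1,v)$ is reached if $v$ is violated in some reached block of level $i$.
\end{itemize}
The reached blocks of level $i$ depend only on the levels $1,\ldots,i-1$.

Let $\cS^i$ consist of the local assignments $\gamma$ with the following property. There is an assignment $\zeta$ of all the variables of the levels $1,\ldots,i-1$, agreeing with $\gamma$, such that the restriction of $\gamma$ to each block of level $i$ reached under $\zeta$ belongs to $\mathcal K_{p_i}$. Informally, $\gamma$ may show violations at level $i$, but only in blocks to which the earlier levels need not lead.

\begin{lem}\label{lem:chain}
The families $\cS^i$ have the following properties.
\begin{description}
\item[(i)] $\cS^i$ is $q$-stable for every prime $q\neq p_i$.
\item[(ii)] $\cS^1\subseteq\cS^2\subseteq\cdots\subseteq\cS^k$.
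\item[(iii)] Let $v_0=o$ and $v_1,\ldots,v_k\in D$. Suppose that, for each $i$, a local assignment $\gamma$ assigns the variables $Z(v_i)$ of the block $(i,v_{i-1})$ and violates $v_i$ there. Then $\gamma\notin\cS^k$.
\end{description}
\end{lem}

\begin{proof}
For (i), fix $\zeta$. The local assignments for which this $\zeta$ works form a product. Its factors are the local restrictions of $\zeta$, a copy of $\mathcal K_{p_i}$ for each reached block of level $i$, and all local assignments of the remaining variables. The family $\cS^i$ is the union of these products, so Lemmas \ref{lem:closure} and \ref{lem:block} apply.

For (ii), take $\gamma\in\cS^i$ and a corresponding $\zeta$. At most $w$ blocks of level $i+1$ contain a variable assigned by $\gamma$; call the others \emph{untouched}. By Lemma \ref{lem:block}(ii), we can extend $\gamma$ on each reached block of level $i$ so that it violates just one vertex $v$, with $(i+1,v)$ untouched. On the other blocks of level $i$, extend $\gamma$ arbitrarily. Together with $\zeta$, this assigns the levels $1,\ldots,i$, and every reached block of level $i+1$ is untouched. The empty assignment belongs to $\mathcal K_{p_{i+1}}$, so $\gamma\in\cS^{i+1}$.

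For (iii), the block $(k,v_{k-1})$ is reached under every $\zeta$ that agrees with $\gamma$. Every extension of $\gamma$ to this block violates $v_k$. By Lemma \ref{lem:block}(ii), the restriction of $\gamma$ to this block is not in $\mathcal K_{p_k}$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $w_0$ with the following property. Let $\bu=p_1\cdots p_k$ be a word, and let $\ell$, $w$, $M$ be integers with
\[
2^\ell\ge\max_ip_i,\qquad w\ge\max\{w_0,4\ell k\},\qquad M\ge w^{32\ell}.
\]
Then
\begin{description}
\item[-] Every circuit for $\Gamma_\bu^M$ that avoids $\bu$ has more than $2^w$ gates, or a gate of cost greater than $2^w$.
\item[-] Every composed scheme for $\Gamma_\bu^M$ that avoids $\bu$ has total ratio greater than $2^w$.
\end{description}
\end{thm}

\begin{proof}
The second statement follows from the first by Lemma \ref{lem:prune}. For the first, we apply Proposition \ref{prop:transfer} to the set $Z$ above. We have $|D|=16w^2$ and $|E|<32w^2$, so $N=k\ell|D||E|\le128w^5$. Take $m=w^7$. Then $16NT=O(w^6\log w)$, which is at most $m$ if $w_0$ is large enough.

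\emph{Step 1: the participants that we use.} Introduce an unknown $\xi_{j,h}$ for each $j\in E\times\{0,\ldots,\ell-1\}$ and each $h\in[m]$. A \emph{test} is a pair $a=(v,\alpha)$ with $v\in D$ and $\alpha\in[m]^{Z(v)}$. Its equation modulo $p$ is (\ref{eq:vertex}), with each variable $j$ replaced by $\xi_{j,\alpha_j}$. Write this equation as $c_1\xi'_1+\cdots+c_t\xi'_t=b$, where $t\le4\ell$. Using new unknowns $\eta_1,\ldots,\eta_t$ that belong to this test only, we split it into the set $L_p(a)$ of equations
\[
\eta_1-c_1\xi'_1=0,\qquad\eta_s-\eta_{s-1}-c_s\xi'_s=0\quad(1<s\le t),\qquad\eta_t=b.
\]
The sets $L_p(a)$ are pairwise disjoint. A union of some of them has a solution if and only if the equations of the corresponding tests have one. For $w\ge24$, the number of unknowns is at most
\[
\ell|E|m+4\ell|D|m^{4\ell}\le8w^{10}+16w^{28\ell+3}\le w^{32\ell}\le M.
\]
So we may regard $L_p(a)$ as a set of participants of $\Lambda_p^M$. A sequence of tests $(a_1,\ldots,a_k)$ then determines the \emph{box} $L_{p_1}(a_1)\times\cdots\times L_{p_k}(a_k)$ of participants of $\Gamma_\bu^M$. Distinct sequences have disjoint boxes.

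\emph{Step 2: the sets $A_x$ and $B_y$.} In a sequence of tests $a_i=(v_i,\alpha_i)$, put $v_0=o$ and attach $a_i$ to the block $(i,v_{i-1})$. Say that $x\in[m]^Z$ \emph{selects} $a_i$ if $x$ equals $\alpha_i$ on the variables $Z(v_i)$ of this block. Say that $y\in\{0,1\}^{Z\times[m]}$ \emph{passes} $a_i$ if the equation of $a_i$ modulo $p_i$ holds when each $\xi_{j,h}$ is given the value $y_{j,h}$ from this block. Let $A_x$ be the union of the boxes of the sequences in which $x$ selects every test. Let $B_y$ be the union of the boxes of the sequences in which $y$ passes at least one test.

We check that $A_x$ is qualified and that $B_y$ is not. Let $e_1,\ldots,e_i$ be equations with $e_s\in L_{p_s}(a_s)$. The \emph{fibre} of a set over $(e_1,\ldots,e_i)$ consists of the tuples that complete it to a member of the set. It is a set of participants of $\Lambda_{p_{i+1}}^M\circ\cdots\circ\Lambda_{p_k}^M$; for $i=k$, we call it qualified if it is nonempty. We prove two statements by downward induction on $i$. Both are clear for $i=k$, and the case $i=0$ is what we need.
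\begin{itemize}
\item If $x$ selects $a_1,\ldots,a_i$, the fibre of $A_x$ is qualified. Indeed, $x$ selects one next test $a_{i+1}$ at each vertex. These tests replace a given variable by the same unknown, so their equations add up to $0=1$. By induction, every equation of their sets $L_{p_{i+1}}(a_{i+1})$ has a qualified fibre.
\item If $y$ passes none of $a_1,\ldots,a_i$, the fibre of $B_y$ is not qualified. Indeed, by induction, a next equation can have a qualified fibre only if it lies in $L_{p_{i+1}}(a_{i+1})$ for a test that $y$ passes. The equations of these tests have a common solution, given by the part of $y$ in the block $(i+1,v_i)$.
\end{itemize}

\emph{Step 3: the families.} Take a circuit for $\Gamma_\bu^M$ that avoids $\bu$, and discard the nodes that lie on no path from the output. For a gate $g$, let $i(g)$ be the largest $i$ such that $p_1\cdots p_{i-1}$ is a subsequence of the characteristics along some path from the output to $g$, including $g$ itself. Since the circuit avoids $\bu$, we have $1\le i(g)\le k$. For a leaf, put $i(g)=k$. Define $\cS_g=\cS^{i(g)}$.

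A gate $g$ with $i(g)=i$ does not have characteristic $p_i$. Otherwise, an occurrence of $p_1\cdots p_{i-1}$ on a path to $g$ would not use $g$, because it is empty or ends with $p_{i-1}\ne p_i$. We could then append $g$ to it, against the maximality of $i$. So hypothesis (i) of Proposition \ref{prop:transfer} follows from Lemma \ref{lem:chain}(i).

If $g'$ is an input of $g$, then $i(g)\le i(g')$. So hypothesis (ii) follows from Lemma \ref{lem:chain}(ii).

Finally, consider a leaf. If its label lies in no box, then it lies in no $A_x$, and hypothesis (iii) is vacuous. Otherwise it lies in the box of a unique sequence $a_i=(v_i,\alpha_i)$. Let $I$ consist of the variables $Z(v_i)$ of the blocks $(i,v_{i-1})$, for $i\in[k]$. Then $|I|\le4\ell k\le w$. If the label is in $A_x$ and not in $B_y$, then $x$ selects every $a_i$ and $y$ passes none. So $y(x|_I)$ violates $v_i$ in the block $(i,v_{i-1})$ for every $i$. By Lemma \ref{lem:chain}(iii), it is not in $\cS^k$. This is hypothesis (iii), and the proof is complete.
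\end{proof}

\section{Examples and applications}

We first compare two words.

\begin{cor}\label{cor:order}
Let $\bu=p_1\cdots p_k$ be a word, let $\ell=\lceil\log\max_ip_i\rceil$, and let $n$ be the number of participants of $\Gamma_\bu^M$. If $M$ is large enough in terms of $\bu$, then for every word $\bv$ we have:
\begin{itemize}
\item $\lambda_\bv(\Gamma_\bu^M)=1$, if $\bu\preceq\bv$.
\item $\lambda_\bv(\Gamma_\bu^M)\ge2^{n^{1/(129\ell k)}}$, if $\bu\not\preceq\bv$.
\end{itemize}
\end{cor}

\begin{proof}
The first item follows from Example \ref{ex:main}. For the second, take $w=\lfloor M^{1/(32\ell)}\rfloor$ in Theorem \ref{thm:main}, which gives $\lambda_\bv(\Gamma_\bu^M)\ge2^w/n$. Since $n\le M^{4k}$, we have $w\ge n^{1/(128\ell k)}-1$. The bound follows because $n\to\infty$ with $M$.
\end{proof}

\begin{example}
The structure $\Lambda_2^M\circ\Lambda_3^M$ has optimal ratio $1$ if the dealer works first in characteristic $2$ and then in characteristic $3$. The ratio is $2^{n^{\Omega(1)}}$ in the opposite order, even if gates of all the remaining characteristics may be inserted anywhere. For $\Lambda_3^M\circ\Lambda_2^M$ the two orders exchange their roles. For $\Lambda_2^M\circ\Lambda_3^M\circ\Lambda_2^M$, an efficient composed scheme must use characteristic $2$, pass to characteristic $3$ and then return.
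\end{example}

\begin{example}\label{ex:long}
Let $\bu$ be the alternating word $2,3,2,3,\ldots$ of a large length $k$. Take $\ell=2$, $w=k^2$ and $M=k^{128}$. Then $k^{128k}\le n\le k^{512k}$, so $k=\Theta(\log n/\log\log n)$. With $k-1$ changes of characteristic on each path, $\Gamma_\bu^M$ has composed schemes of ratio arbitrarily close to $1$. A composed scheme with fewer changes on each path avoids $\bu$, whichever fields it uses. Its information ratio is therefore at least $2^{k^2}/n$, which is superpolynomial in $n$.
\end{example}

For linear schemes, one asks for which sets of characteristics an access structure can be efficient. For composed schemes, the corresponding question concerns sets of words. We answer it when only some of the qualified and non-qualified sets are prescribed. A \emph{partial access structure} $\Delta$ is a pair $(\mathcal A,\mathcal B)$ of families of sets of participants such that some access structure $\Gamma$ contains $\mathcal A$ and is disjoint from $\mathcal B$. We define $\lambda_\bv(\Delta)$ as the minimum of $\lambda_\bv(\Gamma)$ over these $\Gamma$.

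\begin{thm}\label{thm:class}
Let $\Pi$ be a finite set of primes and let $\mathcal L$ be a set of words over $\Pi$. The following are equivalent.
\begin{description}
\item[(i)] Every word over $\Pi$ that has a member of $\mathcal L$ as a subsequence belongs to $\mathcal L$.
\item[(ii)] There is a sequence of partial access structures, on $n\to\infty$ participants, such that $\mathcal L$ is the set of words $\bv$ over $\Pi$ for which $\lambda_\bv$ is bounded by a polynomial in $n$.
\end{description}
In that case, the sequence and a constant $c>0$ can be chosen so that $\lambda_\bv=1$ for $\bv\in\mathcal L$, and $\lambda_\bv\ge2^{n^c}$ for all other words $\bv$ over $\Pi$.
\end{thm}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Higman's lemma \cite{Hig} states that a set of finite sequences over a finite alphabet has finitely many minimal elements in the subsequence order. Let $U$ be the set of minimal elements of $\mathcal L$. If $\mathcal L$ is empty, let $U$ consist instead of one prime outside $\Pi$. In both cases, a word $\bv$ over $\Pi$ is in $\mathcal L$ if and only if $\bu\preceq\bv$ for some $\bu\in U$.

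Take the structures $\Gamma_\bu^M$, $\bu\in U$, on disjoint sets of participants. Let $\mathcal A$ consist of the sets that are qualified in every part, and $\mathcal B$ of the sets that are qualified in no part. A scheme for any one of the $\Gamma_\bu^M$ realizes $\Delta^M=(\mathcal A,\mathcal B)$. So $\lambda_\bv(\Delta^M)=1$ for $\bv\in\mathcal L$.

If $\bv\notin\mathcal L$, a circuit that follows $\bv$ avoids every $\bu\in U$. Carry out the construction in the proof of Theorem \ref{thm:main} for each $\bu\in U$, on disjoint sets of variables. Use a common $\ell$, together with $w=\lfloor M^{1/(32\ell)}\rfloor$ and $m=w^7$. There are at most $128|U|w^5$ variables in all, so $m\ge16NT$ for large $M$. Let $A_x$ and $B_y$ be the unions of the corresponding sets of the parts. Then $A_x\in\mathcal A$ and $B_y\in\mathcal B$.

Give each node the product of the families that Step 3 of that proof assigns to it for the different words $\bu$. Hypothesis (i) of Proposition \ref{prop:transfer} holds by Lemma \ref{lem:closure}; at a leaf, use a prime that occurs in no word of $U$. Hypothesis (ii) holds in each factor. Hypothesis (iii) follows from the factor of the part that contains the label of the leaf. With Lemma \ref{lem:prune}, we obtain $\lambda_\bv(\Delta^M)\ge2^w/n$. Since $U$ is fixed, $n$ is bounded by a power of $w$, and the theorem follows.
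\end{proof}

The bound of Corollary \ref{cor:order} weakens as $k$ grows. We show that this is unavoidable, by a depth reduction in the manner of Spira \cite{Sp}.

\begin{prop}\label{prop:upper}
Suppose that a nonempty access structure $\Gamma$ has a composed scheme of total ratio at most $s$, with characteristics among the distinct primes $q_1,\ldots,q_h$, where $h\ge2$. Let $d$ be a positive integer, let $t=\lceil s^{1/d}\rceil$, and let $\bv$ be the word $q_1\cdots q_h$ repeated $d$ times. Then
\[
\lambda_\bv(\Gamma)\le\left(2^t\,t\,s\right)^d.
\]
\end{prop}

\begin{proof}
We view formulas as computing monotone Boolean functions, and we temporarily allow constant leaves. Over every field, AND and OR have perfect linear schemes with $\HH(V_j)=\HH(C)$ for all $j$. We claim that a formula with at most $t^d$ nonconstant leaves, and with gates of cost at most $s$, is equivalent to a formula of weight at most $(2^tts)^d$ in which each path has at most $d$ of the original gates, all other gates being AND or OR. We use induction on $d\geq0$. For $d=0$, the function is a constant or a single variable.

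Let $d\ge1$, and assume that the output is a gate. Going upwards, mark a gate if more than $t^{d-1}$ nonconstant leaves lie below it and below no gate marked earlier. Mark the output as well. At most $t$ gates are marked. For a set $S$ of marked gates and $g\in S$, let $\Phi_{g,S}$ be the subformula at $g$ in which each topmost marked gate strictly below $g$ is replaced by $1$ if it is in $S$, and by $0$ otherwise. The formula is equivalent to
\[
\bigvee_S\ \bigwedge_{g\in S}\Phi_{g,S},
\]
where $S$ ranges over the sets of marked gates that contain the output. In one direction, take for $S$ the marked gates with value $1$. In the other, monotonicity and upward induction show that all the gates of $S$ have value $1$. Each input of the top gate of $\Phi_{g,S}$ has at most $t^{d-1}$ nonconstant leaves. Applying the induction hypothesis to these inputs proves the claim.

Apply the claim to the formula of Lemma \ref{lem:prune}. Give each new AND or OR gate the characteristic of the nearest original gate above it, or $q_1$ if there is none. The resulting formula follows $\bv$. It remains to remove the constants, going upwards. An input $0$ is deleted. If the inputs equal to $1$ form a qualified set, the gate becomes the constant $1$. Otherwise they form a forbidden set, and we delete them after passing to the quotient by the sum of their subspaces. These operations do not increase the weight. As noted in Section 3, the weight is approached by total ratios of composed schemes.
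\end{proof}

In particular, fix a word $\bu$ of length $k$ in $h\ge2$ primes, with $k>h$, and take $d=\lfloor(k-1)/h\rfloor$. The word $\bv$ of the proposition is shorter than $\bu$, so $\bu\not\preceq\bv$. Yet every access structure on $n$ participants with $\lambda_\bu=1$ has $\lambda_\bv\le2^{O(n^{1/d})}$. Thus, for primes from a fixed finite set, no choice of access structures can improve the exponent in Corollary \ref{cor:order} beyond $O(1/k)$.

\begin{rem}
For ordinary access structures, Corollary \ref{cor:order} gives the conclusion of Theorem \ref{thm:class} when $\mathcal L$ has at most one minimal word. We do not know whether partial structures are needed when it has several.
\end{rem}

\end{document}
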